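# Set-Indexed Invariance Principles for Quasi-Associated Functional Random Fields with Summable Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a strictly stationary quasi-associated random field on $\mathbb Z^N$ with values in a separable Hilbert space. We assume a finite second moment and absolutely summable covariances, but no mixing condition and no rate of decay. We prove that the smoothed sums over spatial regions converge to Gaussian white noise uniformly over three kinds of classes: classes with integrable $L^2$ bracketing entropy, planar convex sets, and regions with uniformly regular piecewise $C^\alpha$ boundaries, $\alpha>\max(1,N-1)$. For $N\ge2$ this smoothness threshold is sharp and equals the one for independent data. The regional averages also converge almost completely along sampling boxes with bounded side ratios. The main tool is a variance inequality for Lipschitz statistics of a randomly thinned sample. As an application, we find the minimax rate for a Hölder conditional distribution function when bounded responses are quasi-associated given functional covariates, with summable covariances. The double-kernel estimator attains this rate, which can be polynomially slower than for independent responses.

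**Keywords:** spatial data; quasi-association; functional data; set-indexed invariance principle; almost complete convergence; conditional distribution function

---

## 1. Introduction

In spatial functional statistics, a curve is observed at each site of a lattice. The basic statistics are averages, taken over a geographical region or over a neighbourhood in the space of curves [2]. The region is often chosen after looking at the data, so limit theorems are needed that hold uniformly over many regions.

Quasi-association is an attractive model for such data because it measures dependence through covariances. It was introduced by Bulinski and Suquet [3], and it includes Gaussian, positively associated and negatively associated fields [4]. Douge [5] extended it to Hilbert spaces. Belguerna, Daoudi, Bouaker, Aljohani and Mechab [1] proposed it as a framework for estimating a conditional distribution function from spatial functional data. Their argument also assumes a strong mixing rate, which is used to replace blocks of data by independent copies. This raises the question studied here: how much of the uniform limit theory of independent data follows from quasi-association and summable covariances alone?

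For a single box, the central limit theorem is due to Newman [6] for associated fields, and it extends to quasi-association [3,4]. Newman and Wright [7,8] proved the invariance principle over boxes for associated fields in dimensions one and two, and conjectured it in higher dimensions. The published results for general $N$ that we know of need further assumptions. Bulinski and Keane [9] use moments above two and polynomial decay. Shashkin [10] covers quasi-association with second moments, but requires dependence coefficients of order $r^{-s}$ with $s>3N$. The strong approximations in [11,12] also assume rates and higher moments.

For independent data one can go far beyond boxes. Bass [13] and Alexander and Pyke [14] proved that a finite variance suffices when the square root of the bracketing entropy is integrable. This includes planar convex sets and regions with $C^\alpha$ boundaries for $\alpha>N-1$; see Dudley [15]. Such classes need exponentially many brackets, so the proofs rest on exponential inequalities. Their extensions to dependent fields require mixing rates and higher moments, projective conditions in $L^\infty$, or a representation through independent noise with exponential moments [16–18]. Summable covariances provide no exponential inequality.

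We show that none is needed. Theorem 1 gives the invariance principle for Hilbert-valued quasi-associated fields over planar convex sets and piecewise smooth regions, under the same moment and smoothness conditions as for independent data. It also covers general classes with integrable bracketing entropy, a stronger requirement than that of [13,14]. The statement conjectured in [8] is the special case of real associated variables and boxes. Theorem 2 extends the Hsu–Robbins theorem [19] to these fields. Theorem 3 returns to the estimator of [1] and determines the minimax rate when the responses are quasi-associated given the covariates.

The obstacle is that quasi-association concerns only functions of disjoint sets of sites, so it does not bound the variance of a supremum directly. We overcome this by comparing two complementary random halves of the sample. Random splitting was used for linear statistics of interlaced mixing fields by Bryc and Smoleński [20]. The largest variance of a Lipschitz function is the spread constant of Alon, Boppana and Spencer [21]. Once that constant is bounded, a maximum of $M$ statistics costs only $\log M$ standard deviations, which is enough for chaining.

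Section 2 describes the model and Section 3 states the limit theorems. Section 4 treats the conditional distribution function, and Section 5 concludes. The proofs are in Appendix A.

## 2. Model Construction and Its Estimator

### 2.1. Model

Let $\mathbb H$ be a separable real Hilbert space with a fixed orthonormal basis. Let $(X_i)_{i\in\mathbb Z^N}$ be an $\mathbb H$-valued field with coordinates $X_i^k$, observed on

$$I_{\mathbf n}=\{i:1\le i_k\le n_k,\ k=1,\dots,N\},\qquad \widehat{\mathbf n}=n_1\cdots n_N .$$

Site $i$ represents the cell $R_i=\prod_k((i_k-1)/n_k,\ i_k/n_k]$ of $T=(0,1]^N$. For a Borel set $A\subset T$ with Lebesgue measure $|A|$, the usual smoothed sum is

$$W_{\mathbf n}(A)=\widehat{\mathbf n}^{-1/2}\sum_{i\in I_{\mathbf n}}w_i(A)X_i,\qquad w_i(A)=\widehat{\mathbf n}\,|A\cap R_i|\in[0,1]. \tag{1}$$

In the estimation problem, each site carries a covariate $\mathcal A_i$ in a semi-metric space $(\mathcal F,d)$ and a real response $\mathcal B_i$. The estimator of [1] for the conditional distribution function $F^a$, computed on a box $D\subset I_{\mathbf n}$, is

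$$\widehat F_D^a(b)=\frac{\sum_{i\in D}K(d(a,\mathcal A_i)/h_K)\,H((b-\mathcal B_i)/h_H)}{\sum_{i\in D}K(d(a,\mathcal A_i)/h_K)} . \tag{2}$$

### 2.2. Spatial Dependence Measures

**Definition 1** ([3–5]). *A square-integrable family $(X_i)$ is quasi-associated if*

$$|\operatorname{Cov}(f(X_J),g(X_{J'}))|\le\sum_{i\in J,\,j\in J'}\ \sum_{k,l\le p}|\operatorname{Cov}(X_i^k,X_j^l)|$$

*for every $p$, all disjoint finite $J,J'$, and all functions $f,g$ of the first $p$ coordinates of these variables that are 1-Lipschitz for the $\ell^1$ norm.*

From now on, $f:\mathbb H^J\to\mathbb R$ is called 1-Lipschitz if $|f(x)-f(y)|\le\sum_i\|x_i-y_i\|$. A centred family satisfies condition **(Q)** with a symmetric array $(\lambda_{ij})$ if

$$|\mathbb E\langle X_i,X_j\rangle|\le\lambda_{ij},\qquad |\operatorname{Cov}(f(X_J),g(X_{J'}))|\le\sum_{i\in J,\,j\in J'}\lambda_{ij} \tag{3}$$

for all $i,j$, all disjoint finite $J,J'$, and all 1-Lipschitz $f,g$.

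Letting $p\to\infty$ shows that a centred quasi-associated family satisfies (Q) with

$$\lambda_{ii}=\mathbb E\|X_i\|^2,\qquad \lambda_{ij}=\sum_{k,l}|\operatorname{Cov}(X_i^k,X_j^l)|\quad(i\ne j). \tag{4}$$

Centred real 1-Lipschitz functions of the individual $X_i$ inherit (Q) with the same array.

## 3. Asymptotic Properties

### 3.1. Background Information and Assumptions

The letters $C$ and $c$ denote positive constants, and $\mathbf n\to\infty$ means $\min_kn_k\to\infty$. Sets are compared through the distance $|A\triangle A'|$.

A *bracket* is a pair of measurable sets $L\subset L'$. It contains the sets $A$ with $L\subset A\subset L'$, and its size for a measure $\mu$ is $\mu(L'\setminus L)$. Let $\mathcal N_\mu(v)$ be the least number of brackets of size at most $v$ that cover a class $\mathcal C$. We write $\mathcal N(v)$ for Lebesgue measure.

For $\alpha>0$ put $p=\lceil\alpha\rceil-1$. The norm $\|g\|_\alpha$ is the maximum of the supremum norms of the derivatives of order at most $p$ and of the $(\alpha-p)$-Hölder constants of those of order $p$. Set

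$$\mathcal G(\alpha,R)=\{g\in C^1([0,1]^N):\ \|g\|_\alpha\le R,\ \ |g|+|\nabla g|\ge1/R\}.$$

Let $\mathcal S(\alpha,R,\kappa)$ consist of all Boolean combinations of $\kappa$ sets $\{x\in T:g(x)\ge0\}$ with $g\in\mathcal G(\alpha,R)$.

**(H1)** The field $(X_i)$ is strictly stationary and centred, and $\mathbb E\|X_0\|^2<\infty$.

**(H2)** It is quasi-associated, and the array (4) satisfies $\chi:=\sum_j\lambda_{0j}<\infty$.

**(H3)** $\mathcal C$ is one of the following classes of Borel subsets of $T$:

1. a class with $\int_0^1\log\mathcal N(u^2)\,du<\infty$;
2. $\mathcal S(\alpha,R,\kappa)$, with $\alpha>\max(1,N-1)$ and $R,\kappa$ fixed;
3. the convex sets, when $N=2$.

The long-run covariance operator $\Gamma$ is defined by $\langle\Gamma u,v\rangle=\sum_j\mathbb E[\langle X_0,u\rangle\langle X_j,v\rangle]$.

### 3.2. Main Results

**Theorem 1.** *Assume (H1)–(H2).*

*(a) Under (H3),*

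$$\lim_{\delta\to0}\ \sup_{\mathbf n}\ \mathbb E\sup_{A,A'\in\mathcal C,\ |A\triangle A'|\le\delta}\|W_{\mathbf n}(A)-W_{\mathbf n}(A')\|^2=0. \tag{5}$$

*(b) Under (H3), as $\mathbf n\to\infty$, $W_{\mathbf n}$ converges in law in the space of uniformly continuous maps $\mathcal C\to\mathbb H$ with the supremum norm. The limit is the centred Gaussian process $W$ with*

$$\mathbb E[\langle W(A),u\rangle\langle W(A'),v\rangle]=|A\cap A'|\,\langle\Gamma u,v\rangle .$$

*(c) If $N\ge2$, $\Gamma\ne0$ and $0<\alpha\le N-1$, then (5) fails for $\mathcal C=\mathcal S(\alpha,2,1)$.*

**Theorem 2.** *Assume (H1)–(H2), and let $\mathcal C$ be totally bounded, as it is under (H3). For all $\varepsilon>0$ and $\rho\ge1$,*

$$\sum_{\mathbf n:\ \max_kn_k\le\rho\min_kn_k}\mathbb P\Big(\sup_{A\in\mathcal C}\Big\|\frac1{\widehat{\mathbf n}}\sum_{i\in I_{\mathbf n}}w_i(A)X_i\Big\|>\varepsilon\Big)<\infty .$$

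The second moment in Theorem 2 is necessary already for independent sequences [22].

The proof of Theorem 1 rests on the following results. The first needs neither stationarity nor a lattice.

**Lemma 1** (thinning inequality). *Let a finite family $(X_i)$ satisfy (Q). Partition its indices into blocks, and let $b(i)$ be the block of $i$. Put $Y_i=2\epsilon_{b(i)}X_i$, where the $\epsilon_b$ are independent Bernoulli$(1/2)$ variables, independent of $X$. For every 1-Lipschitz $f$,*

$$\operatorname{Var}f(Y)\le\sum_{b(i)\ne b(j)}\lambda_{ij}+2\,\mathbb E\operatorname{Var}(f(Y)\mid X). \tag{6}$$

*When the blocks are single sites,*

$$\operatorname{Var}f(Y)\le\sum_{i\ne j}\lambda_{ij}+2\sum_i\mathbb E\|X_i\|^2. \tag{7}$$

For real variables with $\lambda_{ij}=\operatorname{Cov}(X_i,X_j)\ge0$, the sum attains equality in (7). Since $X=\mathbb E[Y\mid X]$, bounds on expectations of convex functions of $Y$ pass to $X$.

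For the next two results, take single-site blocks and positive numbers $\chi_i\ge\sum_j\lambda_{ij}$. Give each observation a location $U_i$ in a measurable space $E$. The $U_i$ are independent, are independent of $(X,\epsilon)$, and may be deterministic. Define

$$\mu(A)=\sum_i\chi_i\,\mathbb P(U_i\in A),\qquad \widetilde S(A)=\sum_i\mathbf 1_A(U_i)Y_i,\qquad e(\mathcal C)=\sup_{\mathcal D\subset\mathcal C\text{ finite}}\mathbb E\max_{A\in\mathcal D}\|\widetilde S(A)\| .$$

An *envelope* of a class is a measurable set containing all its members. A *subdivision* of $\mathcal C$ is a cover by subclasses $\mathcal C_1,\dots,\mathcal C_M$, called branches, together with finitely many classes $\mathcal C_{rl}$, called pieces, such that every $A\in\mathcal C_r$ can be written as

$$\mathbf 1_A=\varphi_r+\sum_l\mathbf 1_{A_l},\qquad A_l\in\mathcal C_{rl}. \tag{8}$$

Here the function $\varphi_r$ does not depend on $A$.

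**Lemma 2.** *If $\mathcal C$ has envelope $G$, then $e(\mathcal C)\le\mu(G)\max_i\chi_i^{-1/2}$. If it also has a subdivision whose pieces have envelopes $G_{rl}$, then*

$$e(\mathcal C)\le2\big(1+\lceil\log_2M\rceil\big)\sqrt{\mu(G)}+\max_r\sum_l\Big(e(\mathcal C_{rl})+2\sqrt{\mu(G_{rl})}\Big). \tag{9}$$

**Corollary 1** (maximal inequality). *In this setting, every countable class $\mathcal C$ of measurable subsets of $E$ satisfies, with an absolute constant $C$,*

$$\Big(\mathbb E\sup_{A\in\mathcal C}\Big\|\sum_i\mathbf 1_A(U_i)X_i\Big\|^2\Big)^{1/2}\le C\int_0^{\sqrt{\mu(E)}}\log\big(2\mathcal N_\mu(u^2)\big)\,du. \tag{10}$$

**Lemma 3.** *Under (H3), $\mathcal C$ is totally bounded. For each $\eta>0$ it is a finite union of subclasses $\mathcal P$ such that*

$$\mathbb E\sup_{A,A'\in\mathcal P}\|W_{\mathbf n}(A)-W_{\mathbf n}(A')\|\le\eta\sqrt{\chi} \tag{11}$$

*for every $\mathbf n$, every $\chi>0$, and every family $(X_i)_{i\in I_{\mathbf n}}$ satisfying (Q) with $\max_i\sum_j\lambda_{ij}\le\chi$.*

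## 4. Application to the Conditional Distribution Function

### 4.1. Design

All statements in this section are conditional on the covariates, which may have any spatial dependence. Fix $a\in\mathcal F$ and set

$$k(h,D)=\operatorname{Card}\{i\in D:d(a,\mathcal A_i)\le h\},\qquad k(h)=k(h,I_{\mathbf n}).$$

**(H4)** Given the covariates, $\mathcal B_i\in[0,1]$ has distribution function $F^{\mathcal A_i}$, and the responses are quasi-associated with $\max_i\sum_{j\ne i}|\operatorname{Cov}(\mathcal B_i,\mathcal B_j)|\le\chi_0$.

**(H5)** $|F^x(b)-F^{x'}(b')|\le C_0\,(d(x,x')^{m_1}+|b-b'|^{m_2})$ for all $x,x',b,b'$, where $m_1,m_2\in(0,1]$.

**(H6)** $K$ is nonincreasing on $[0,\infty)$ and $c\,\mathbf 1_{[0,1]}\le K\le\mathbf 1_{[0,1]}$. The function $H$ is a $C^2$ distribution function whose density is supported in $[-1,1]$.

### 4.2. The Optimal Rate

Define

$$\varepsilon_*=\min\{\varepsilon>0:\ \varepsilon^{2+2/m_2}\,k(\varepsilon^{1/m_1})\ge1\}. \tag{12}$$

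**Theorem 3.** *Assume (H4)–(H6). The constants $C$ below depend only on $N,\chi_0,C_0,K,H$.*

*(a) Fix $h>0$ and $0<h_H\le1$. There is a random variable $\xi$ with $\mathbb E\xi^2\le C$ such that, simultaneously for all boxes $D$ and all $0<h_K\le h$ with $k(h_K,D)\ge1$,*

$$\sup_b|\widehat F^a_D(b)-F^a(b)|\le C_0(h_K^{m_1}+h_H^{m_2})+\frac{\xi\sqrt{k(h)}}{h_H\,k(h_K,D)} .$$

*(b) Suppose that $\chi_0\ge1$, $C_0\ge4$ and $\varepsilon_*\le1/4$. Then*

$$\frac{\varepsilon_*}{16}\le\inf_{\widetilde F}\ \sup\ \mathbb E\sup_b|\widetilde F(b)-F^a(b)|\le C\varepsilon_*,$$

*where $\widetilde F$ ranges over all estimators and the outer supremum is over the models satisfying (H4)–(H5). The estimator (2) attains the upper bound with $D=I_{\mathbf n}$, $h_K=\varepsilon_*^{1/m_1}$ and $h_H=\varepsilon_*^{1/m_2}$.*

Independent responses allow the rate obtained from (12) with exponent $2$ in place of $2+2/m_2$. If $k(h)\asymp\widehat{\mathbf n}h^\tau$ at the relevant bandwidths, dependence therefore slows the rate from $\widehat{\mathbf n}^{-1/(2+\tau/m_1)}$ to $\widehat{\mathbf n}^{-1/(2+2/m_2+\tau/m_1)}$. If instead $k(h)\asymp\widehat{\mathbf n}\exp(-h^{-\tau})$, both rates have order $(\log\widehat{\mathbf n})^{-m_1/\tau}$.

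## 5. Conclusions and Perspectives

For a stationary quasi-associated functional field, a finite second moment and summable covariances give the invariance principle over planar convex sets and over regular regions down to the classical smoothness threshold. They also give almost complete convergence of regional averages. Estimation is different: under (H4)–(H5), dependence can change the minimax rate.

**Future Research Directions**

For general classes, (H3) requires $\int\log\mathcal N(u^2)\,du<\infty$, whereas independent fields need only $\int\sqrt{\log\mathcal N(u^2)}\,du<\infty$. We close this gap for smooth regions and planar convex sets by using their local structure. We do not know whether it can be closed for every class. A set-indexed law of the iterated logarithm under (H1)–(H3) is a further natural question.

## Appendix A

We use the Efron–Stein inequality [23, Theorem 3.1]. If $Z$ is a function of independent variables and $Z_r'$ is obtained by resampling the $r$th one, then

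$$\operatorname{Var}Z\le\tfrac12\sum_r\mathbb E(Z-Z_r')^2=\sum_r\mathbb E(Z-Z_r')_+^2 .$$

**Proof of Lemma 1.** For a set $S$ of blocks, put $\omega_S=\prod_{b\in S}(2\epsilon_b-1)$. These variables form an orthonormal basis of the functions of $\epsilon$. Replacing $\epsilon$ by $1-\epsilon$ turns $Y$ into $2X-Y$. Hence

$$f(Y)=\sum_Sc_S(X)\,\omega_S,\qquad f(2X-Y)=\sum_S(-1)^{|S|}c_S(X)\,\omega_S .$$

For fixed $\epsilon$, these are 2-Lipschitz functions of disjoint sets of the $X_i$. Apply (3) and average over $\epsilon$:

$$\sum_S(-1)^{|S|}\operatorname{Var}c_S(X)\le4\sum_{i,j}\lambda_{ij}\,\mathbb E\big[\epsilon_{b(i)}(1-\epsilon_{b(j)})\big]=\sum_{b(i)\ne b(j)}\lambda_{ij}.$$

Put $v=\sum_{S\ne\emptyset}\mathbb E\,c_S(X)^2=\mathbb E\operatorname{Var}(f(Y)\mid X)$. The last display gives

$$\operatorname{Var}c_\emptyset(X)\le\sum_{b(i)\ne b(j)}\lambda_{ij}+v.$$

Since $\operatorname{Var}f(Y)=\operatorname{Var}c_\emptyset(X)+v$, this proves (6).

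With single-site blocks, resampling $\epsilon_i$ changes its value with probability $1/2$, and then changes $f(Y)$ by at most $2\|X_i\|$. The Efron–Stein inequality gives $v\le\sum_i\mathbb E\|X_i\|^2$, and (7) follows. $\square$

**Proof of Lemma 2.** The first bound follows from $\mathbb E\|Y_i\|\le\sqrt{\chi_i}$ and the triangle inequality. By conditioning on $U$ and using the first part of (3), we also have

$$\mathbb E\|\widetilde S(A)\|^2\le2\mu(A). \tag{A1}$$

For a finite nonempty $\mathcal D\subset\mathcal C$, let $V(\mathcal D)=\max_{A\in\mathcal D}\|\widetilde S(A)\|$. Given $U$, this is a 1-Lipschitz function of the $Y_i$ with $U_i\in G$. Thus (7) gives $\mathbb E\operatorname{Var}(V(\mathcal D)\mid U)\le2\mu(G)$.

Resampling $U_i$ changes $\mathbb E[V(\mathcal D)\mid U]$ by at most $\sqrt{\chi_i}$, and only if the old or the new location lies in $G$. By the Efron–Stein inequality, this conditional expectation has variance at most $\mu(G)$. Hence

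$$\operatorname{Var}V(\mathcal D)\le3\mu(G). \tag{A2}$$

The identity $2\max(x,y)=x+y+|x-y|$ and (A2) yield

$$\mathbb EV(\mathcal D\cup\mathcal D')\le\max\{\mathbb EV(\mathcal D),\mathbb EV(\mathcal D')\}+\sqrt{3\mu(G)} .$$

The union again satisfies (A2), so we may merge the branches in pairs. After $\lceil\log_2M\rceil$ rounds, ignoring empty branches,

$$\mathbb EV(\mathcal D)\le\max_r\mathbb EV(\mathcal D\cap\mathcal C_r)+\lceil\log_2M\rceil\sqrt{3\mu(G)} .$$

Fix $A^0\in\mathcal C_r$. By (8), every $A\in\mathcal C_r$ satisfies $\mathbf 1_A=\mathbf 1_{A^0}+\sum_l(\mathbf 1_{A_l}-\mathbf 1_{A_l^0})$. Together with (A1), this gives

$$\mathbb EV(\mathcal D\cap\mathcal C_r)\le\sqrt{2\mu(G)}+\sum_l\Big(e(\mathcal C_{rl})+\sqrt{2\mu(G_{rl})}\Big),$$

and (9) follows. $\square$

**Proof of Corollary 1.** Assume that the integral is finite. To a bracket $[L,L']$ attach the class $\{A\setminus L:A\in\mathcal C,\ L\subset A\subset L'\}$, with envelope $L'\setminus L$. Let $e^*(v)$ be the supremum of $e$ over the classes attached to brackets of size at most $v$.

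Cover $\mathcal C$ by $\mathcal N_\mu(v/4)$ brackets $[L_r,L_r']$ of size at most $v/4$. They subdivide the class attached to $[L,L']$. Each nonempty branch has one piece, which is attached to $[L\cup L_r,\ L'\cap L_r']$. By (9),

$$e^*(v)\le C\sqrt v\,\log\big(2\mathcal N_\mu(v/4)\big)+e^*(v/4).$$

The first bound of Lemma 2 shows that $e^*(v)\to0$ as $v\to0$. Iteration therefore gives

$$e^*(v)\le C\int_0^{\sqrt v}\log\big(2\mathcal N_\mu(u^2)\big)\,du. \tag{A3}$$

Apply this to the bracket $[\emptyset,E]$. By (A2), $\|V(\mathcal D)\|_2\le e(\mathcal C)+\sqrt{3\mu(E)}$ for every finite $\mathcal D\subset\mathcal C$. Jensen's inequality in $\epsilon$ and monotone convergence give (10). $\square$

**Proof of Lemma 3.** Take $U_i$ uniform on $R_i$ and $\chi_i=\chi$. Then $\mu(A)=\chi\widehat{\mathbf n}|A|$ and $\widehat{\mathbf n}^{1/2}W_{\mathbf n}(A)=\mathbb E[\widetilde S(A)\mid X]$. Suprema of $W_{\mathbf n}$ reduce to countable ones, because the weights lie in a finite-dimensional space. Thus every class $\mathcal K$ satisfies

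$$\mathbb E\sup_{A\in\mathcal K}\|W_{\mathbf n}(A)\|\le\widehat{\mathbf n}^{-1/2}e(\mathcal K). \tag{A4}$$

*Step 1: integrable entropy.* Cover $\mathcal C$ by finitely many brackets of Lebesgue size at most $v$. By (A3) and (A4), the left side of (11) on each of them is at most $C\sqrt\chi\int_0^{\sqrt v}\log(2\mathcal N(u^2))\,du$. It suffices to choose $v$ small. Total boundedness is immediate.

*Step 2: a criterion for the other two cases.* Consider a family of classes $\mathcal K$, each with an envelope $G$ and a size $\sigma(\mathcal K)\ge|G|$. Suppose that each class has a subdivision with at most $M$ branches, with pieces in the same family, such that on every branch

$$\sum_l\sqrt{\sigma(\mathcal K_{rl})}\le\tfrac12\sqrt{\sigma(\mathcal K)}. \tag{A5}$$

We claim that each class of the family satisfies the conclusion of the lemma.

Apply (9) $j$ times. The explicit terms form a geometric series bounded by $C_M\sqrt{\chi\widehat{\mathbf n}\sigma(\mathcal K)}$. The remaining pieces satisfy $\sum_l\sqrt{\sigma_l}\le2^{-j}\sqrt{\sigma(\mathcal K)}$, and hence $\sum_l\sigma_l\le4^{-j}\sigma(\mathcal K)$. For fixed $\mathbf n$, their contribution vanishes as $j\to\infty$ by the first bound of Lemma 2. Therefore

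$$e(\mathcal K)\le C_M\sqrt{\chi\widehat{\mathbf n}\sigma(\mathcal K)}. \tag{A6}$$

Subdividing $j$ times also covers $\mathcal K$ by finitely many subclasses on which (8) holds with $\sum_l\sqrt{\sigma_l}\le2^{-j}\sqrt{\sigma(\mathcal K)}$. Each has diameter at most $4^{-j}\sigma(\mathcal K)$. Applying (A4) and (A6) to its pieces bounds the left side of (11) by $2^{1-j}C_M\sqrt{\chi\sigma(\mathcal K)}$. This proves the claim.

*Step 3: piecewise smooth regions.* Write $\mathcal G=\mathcal G(\alpha,R)$. For $g\in\mathcal G$, a cube $Q\subset T$ of side $s$, and $t>0$,

$$|Q\cap\{|g|\le t\}|\le Cs^{N-1}t. \tag{A7}$$

Indeed, the functions of $\mathcal G$ and their gradients are equicontinuous because $\alpha>1$. On a cube of side at most some fixed $s_0$, either $|g|\ge c$ throughout, or one partial derivative has modulus at least $c$ throughout. The bound is immediate in the first case and follows from Fubini's theorem in the second. A larger cube splits into boundedly many such cubes.

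There are finitely many Boolean functions of $\kappa$ variables, so we may fix one. Let $A_g$ be the set that it assigns to $g=(g_1,\dots,g_\kappa)\in\mathcal G^\kappa$. For a half-open cube $Q$ of side $s$ and $g^0\in\mathcal G^\kappa$, define

$$\mathcal U(Q,g^0)=\Big\{g\in\mathcal G^\kappa:\max_j\sup_Q|g_j-g_j^0|\le s^\alpha\Big\},\qquad G(Q,g^0)=Q\cap\bigcup_j\{|g_j^0|\le s^\alpha\},$$

$$\mathcal K(Q,g^0)=\{A_g\cap G(Q,g^0):\ g\in\mathcal U(Q,g^0)\}.$$

For such $g$, the sets $A_g$ and $A_{g^0}$ agree on $Q\setminus G(Q,g^0)$. By (A7), we may give $\mathcal K(Q,g^0)$ the size $C_1s^{N-1+\alpha}$, with $C_1$ fixed.

Split $Q$ into $q^N$ cubes $Q_l$ of side $s'=s/q$, and let $x_Q$ be its lowest corner. For $g\in\mathcal U(Q,g^0)$, consider the functions $x\mapsto s^{-\alpha}(g_j-g_j^0)(x_Q+sx)$ on the unit cube. They are bounded by one, and their top-order Hölder constants are at most $2R$. Their Taylor polynomials are therefore uniformly bounded, and so are their $C^\alpha$ norms. By the Arzelà–Ascoli theorem, $\mathcal U(Q,g^0)$ contains an $(s')^\alpha$-net for the supremum norm on $Q$ whose cardinality is bounded independently of $Q$ and $g^0$.

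Each point $g^1$ of the net defines a branch. Its pieces are the classes $\mathcal K(Q_l,g^1)$ with nonempty envelope. Identity (8) holds because, along the branch, $A_g$ is fixed on $Q$ outside these envelopes.

If $G(Q_l,g^1)$ is nonempty, then $|g_j^1|\le Cs'$ on $Q_l$ for some $j$. By (A7), this occurs for at most $Cq^{N-1}$ values of $l$. Hence

$$\sum_l\sqrt{\sigma(\mathcal K(Q_l,g^1))}\le Cq^{(N-1-\alpha)/2}\sqrt{\sigma(\mathcal K(Q,g^0))},$$

with $C$ independent of $q$. Since $\alpha>N-1$, (A5) holds for a large fixed $q$. Finally, finitely many sets $\mathcal U(T,g^0)$ cover $\mathcal G^\kappa$, so Step 2 applies.

*Step 4: planar convex sets.* All sets in this step are intersected with $T$. For an interval $J$, an affine function $\ell$ and $h>0$, let $\mathcal K(J,\ell,h)$ consist of the sets

$$\{(x,y):x\in J',\ \ell(x)<y\le f(x)\},$$

where $J'\subset J$ is an interval and $f$ is convex or concave on $J'$, with $\ell\le f\le\ell+h$. Its envelope is the corresponding parallelogram, and its size is $h|J|$. The indicator of a convex set is almost everywhere a difference of two indicators from $\mathcal K((0,1],0,1)$. It therefore suffices to verify (A5) for this family.

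By an affine change of variables, assume that $|J|=h=1$ and $\ell=0$. Split $J$ into $q=p^3$ equal intervals $J_l$. Call $J_l$ *inner* if it lies in $J'$ together with $p$ further intervals on each side. At most $2p+2$ other intervals meet $J'$. On those we use the pieces $\mathcal K(J_l,0,1)$.

On the union of the inner intervals, the slope of $f$ is monotone and bounded in modulus by $q/p=p^2$. Its variations $\Delta_l$ on these intervals thus sum to at most $2p^2$. Over $J_l$, the graph of $f$ lies in a strip of vertical height $\Delta_l/q$. By increasing this height by at most $q^{-2}$, we can choose the strip $[\ell_l,\ell_l+h_l]$ from a finite list that depends only on $p$. Then $\sum_lh_l\le3/p$, and we use the pieces $\mathcal K(J_l,\ell_l,h_l)$.

A branch specifies the intervals meeting $J'$, the inner ones, and their strips. The number of branches depends only on $p$, and (8) holds on each. By the Cauchy–Schwarz inequality, the sum in (A5) is at most

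$$\sqrt{3/p}+(2p+2)\,p^{-3/2}\le6/\sqrt p .$$

The choice $p=144$ completes the proof. $\square$

**Proof of Theorem 1.** Partition $I_{\mathbf n}$ into blocks by a grid of cubes of side $\ell$ that starts at its corner. For each $v\in\mathbb Z^N$, at most $\widehat{\mathbf n}\min(1,|v|_1/\ell)$ pairs $(i,i+v)$ in $I_{\mathbf n}$ are separated by the grid. Thus

$$\sum_{b(i)\ne b(j)}\lambda_{ij}\le\widehat{\mathbf n}\,u_\ell,\qquad u_\ell:=\sum_v\lambda_{0v}\min(1,|v|_1/\ell)\xrightarrow[\ell\to\infty]{}0. \tag{A8}$$

*(a)* Fix $\eta>0$ and take the cover $\mathcal P_1,\dots,\mathcal P_M$ of Lemma 3. Let $\mathcal T_{rs}$ be the closure of the set of vectors

$$t=(w_i(A)-w_i(A'))_i,\qquad A\in\mathcal P_r,\ A'\in\mathcal P_s,\ |A\triangle A'|\le\delta .$$

Its elements satisfy $|t_i|\le1$ and $\sum_i|t_i|\le\delta\widehat{\mathbf n}$. For nonempty $\mathcal T_{rs}$, put $f_{rs}(x)=\max_{t\in\mathcal T_{rs}}\|\sum_it_ix_i\|$. This function is convex and 1-Lipschitz.

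Let $Y$ be the field thinned by blocks. Given $\epsilon$, it satisfies (Q) with the array $4\lambda_{ij}$. In particular, $\mathbb E\|\sum_it_iY_i\|^2\le4\chi\delta\widehat{\mathbf n}$ for each fixed $t$. Comparing with one fixed pair $(A,A')$ and applying (11) conditionally on $\epsilon$, we obtain

$$\mathbb Ef_{rs}(Y)\le2\sqrt{\chi\widehat{\mathbf n}}\,(2\eta+\sqrt\delta).$$

If $t$ attains the maximum in $f_{rs}(Y)$, resampling $\epsilon_b$ lowers $f_{rs}(Y)$ by at most $2\|\sum_{i\in b}t_iX_i\|$. The one-sided Efron–Stein inequality and the Cauchy–Schwarz inequality give

$$\operatorname{Var}(f_{rs}(Y)\mid X)\le4\ell^N\max_{t\in\mathcal T_{rs}}\sum_i|t_i|\,\|X_i\|^2\le4\ell^N\Big(\sqrt\delta\,\widehat{\mathbf n}+\sum_i\big(\|X_i\|^2-\delta^{-1/2}\big)_+\Big).$$

Put $\omega(\delta)=\sqrt\delta+\mathbb E(\|X_0\|^2-\delta^{-1/2})_+$, which tends to zero with $\delta$. By (6) and (A8),

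$$\operatorname{Var}f_{rs}(Y)\le\widehat{\mathbf n}\,\big(u_\ell+8\ell^N\omega(\delta)\big).$$

There are at most $M^2$ pairs $(r,s)$. Jensen's inequality therefore gives, for every $\mathbf n$,

$$\frac{\|\max_{r,s}f_{rs}(X)\|_2}{\sqrt{\widehat{\mathbf n}}}\le\frac{\|\max_{r,s}f_{rs}(Y)\|_2}{\sqrt{\widehat{\mathbf n}}}\le2\sqrt\chi\,(2\eta+\sqrt\delta)+M\sqrt{u_\ell+8\ell^N\omega(\delta)} .$$

Let $\delta\to0$, then $\ell\to\infty$, and then $\eta\to0$. This proves (5).

*(b)* The finite-dimensional limits follow from Newman's blocking argument [6]. For $\varphi\in L^2(T;\mathbb H)$, let $\varphi_i$ be its average on $R_i$, and put

$$W_{\mathbf n}[\varphi]=\widehat{\mathbf n}^{-1/2}\sum_i\langle\varphi_i,X_i\rangle.$$

We show that $W_{\mathbf n}[\varphi]$ tends to a centred normal law with variance $\int\langle\Gamma\varphi,\varphi\rangle$. By (3), $\mathbb EW_{\mathbf n}[\varphi]^2\le\chi\int\|\varphi\|^2$, so we may take $\varphi$ uniformly continuous.

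Let $Z_b$ be the contribution of block $b$. Apply (3) to real and imaginary parts, one block at a time, and use (A8):

$$\Big|\mathbb E\,e^{\mathrm i\sum_bZ_b}-\prod_b\mathbb E\,e^{\mathrm iZ_b}\Big|\le4\|\varphi\|_\infty^2\,u_\ell .$$

For fixed $\ell$, independent copies of the $Z_b$ satisfy Lindeberg's condition by (H1). Their total variance tends to $\int\langle\Gamma_\ell\varphi,\varphi\rangle$, where $\ell^N\Gamma_\ell$ is the covariance operator of a complete block sum. By (H2), $\Gamma_\ell\to\Gamma$ in operator norm. Letting $\mathbf n\to\infty$ and then $\ell\to\infty$ gives the normal limit. Finite sums $\varphi=\sum_rv_r\mathbf 1_{A_r}$ with $v_r\in\mathbb H$ identify the stated covariance.

Next,

$$\mathbb E\sum_{k>p}W_{\mathbf n}^k(A)^2\le\sum_j\sum_{k>p}|\operatorname{Cov}(X_0^k,X_j^k)|\xrightarrow[p\to\infty]{}0,$$

so $W_{\mathbf n}(A)$ is tight in $\mathbb H$ for each $A$. The completion of $\mathcal C$ is compact by Lemma 3. By (5) and the Arzelà–Ascoli theorem, the processes $W_{\mathbf n}$ are tight, and (b) follows.

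*(c)* Fix a nonzero smooth function $\psi\ge0$ with compact support in $(0,1)^{N-1}$. For $P\subset\{0,\dots,q-1\}^{N-1}$, put

$$g_P(x',x_N)=\tfrac12-x_N+c\,q^{-\alpha}\sum_{l\in P}\psi(qx'-l).$$

For small $c$, all these functions lie in $\mathcal G(\alpha,2)$. The set $\{g_P\ge0\}$ is the union of $\{x_N\le1/2\}$ and disjoint caps $B_l$, $l\in P$, each of volume $c'q^{-(N-1+\alpha)}$. The total volume of the caps tends to zero as $q\to\infty$.

Choose a unit vector $u$ with $\langle\Gamma u,u\rangle>0$. For any $\delta>0$ and large $q$, the supremum in (5) is at least the square of $\sum_l\langle u,W_{\mathbf n}(B_l)\rangle_+$. The normal limits in (b) did not use (H3), so

$$\liminf_{\mathbf n\to\infty}\ \mathbb E\sum_l\langle u,W_{\mathbf n}(B_l)\rangle_+\ge c''q^{(N-1-\alpha)/2}\ge c''>0.$$

Here $c''$ does not depend on $q$ or $\delta$, so (5) fails. $\square$

**Proof of Theorem 2.** Start from one site and double the sides cyclically. This gives boxes $Q_j$ with $2^j$ sites, where $Q_{j+1}$ is the disjoint union of $Q_j$ and a translate $Q_j'$. Let $Z_j$ and $Z_j'$ be the norms of the sums of the $X_i$ over $Q_j$ and $Q_j'$. Let $\Lambda_j$ be the sum of the array $\lambda$ over $Q_j\times Q_j'$, and $\Theta_j$ its sum over $Q_j\times Q_j$. Since $\Theta_{j+1}=2\Theta_j+2\Lambda_j$ and $\Theta_j\le\chi2^j$,

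$$\sum_j2^{-j}\Lambda_j\le\chi,\qquad \mathbb EZ_j^2\le\chi2^j .$$

For $x\ge0$ let $\Phi_k(x)=\int_0^x\min(2^{-k}t^2,2^k)\,dt$. Because $\Phi_k'$ is nondecreasing and $\Phi_k'(2x)\le4\Phi_k'(x)$,

$$\Phi_k(x+y)\le\Phi_k(x)+\Phi_k(y)+4x\,\Phi_k'(y)+4y\,\Phi_k'(x). \tag{A9}$$

The function $\psi_j=\sum_{k>j}\Phi_k'$ is 4-Lipschitz, and $\psi_j(x)\le2^{-j}x^2$. By (3),

$$\mathbb E[Z_j\psi_j(Z_j')]\le4\Lambda_j+\chi^{3/2}2^{j/2},$$

and the same holds with $Z_j$ and $Z_j'$ exchanged.

Apply (A9) to $Z_{j+1}\le Z_j+Z_j'$, take expectations, and divide by $2^{j+1}$. Sum over $j<k$ and then over $k\ge1$. Using $\sum_{k\ge1}\Phi_k(x)\le2x^2$, we obtain

$$\sum_{k\ge1}2^{-k}\,\mathbb E\Phi_k(Z_k)\le2\,\mathbb E\|X_0\|^2+4\sum_{j\ge0}2^{-j}\big(4\Lambda_j+\chi^{3/2}2^{j/2}\big)<\infty .$$

For $0<\varepsilon\le1$ we have $\Phi_k(\varepsilon2^k)=\varepsilon^34^k/3$. Hence

$$\sum_k2^k\,\mathbb P(Z_k>\varepsilon2^k)<\infty. \tag{A10}$$

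Choose $t>0$ with $\mathbb E(\|X_0\|-t)_+\le\varepsilon$. The proof of (A10) used only stationarity and (Q), so it also applies to the centred version of $(\|X_i\|-t)_+$.

Now let $2^p\le\min_kn_k<2^{p+1}$, and cover $I_{\mathbf n}$ by a grid of cubes of side $2^{p-r}$, where $p\ge r$. These cubes contain at most $2^N\widehat{\mathbf n}$ sites. Their number is bounded in terms of $r,\rho,N$. Let $\bar w_i(A)$ be the average of $w(A)$ over the cube containing $i$ if that cube lies in $I_{\mathbf n}$, and zero otherwise. For a large fixed $r$,

$$\sup_{A\in\mathcal C}\sum_i|w_i(A)-\bar w_i(A)|\le\varepsilon\widehat{\mathbf n}/t .$$

To see this, approximate the indicators of a finite net of $\mathcal C$ in $L^1$ by uniformly continuous functions, and use that averaging is an $L^1$ contraction. Consequently,

$$\sup_{A\in\mathcal C}\Big\|\sum_iw_i(A)X_i\Big\|\le\varepsilon\widehat{\mathbf n}+\sum_{Q}\Big(\Big\|\sum_{i\in Q}X_i\Big\|+\sum_{i\in Q}(\|X_i\|-t)_+\Big),$$

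where $Q$ runs over the grid cubes. The right side is at most $(1+3\cdot2^N)\varepsilon\widehat{\mathbf n}$ outside boundedly many translates of the events in (A10), for the two fields and $k=N(p-r)$. There are $O(2^{Np})$ admissible $\mathbf n$ for each $p$, so (A10) makes the probabilities summable. Since $\varepsilon$ is arbitrary, the theorem follows. $\square$

**Proof of Theorem 3.** *(a)* Write $w=h_H$. We have

$$\mathbb E\,H((b-\mathcal B_i)/w)=\int F^{\mathcal A_i}(b-wt)H'(t)\,dt,$$

so (H5) bounds the bias by $C_0(h_K^{m_1}+w^{m_2})$.

Let $\mathbb H$ be the Sobolev space on $\mathbb R$ with $\|u\|^2=\int(u^2/w+w\,u'^2)$. Then $\sup|u|\le\|u\|$. The map

$$\Psi(y)=H((\cdot-y)/w)-H(\cdot/w)$$

is continuously differentiable from $[0,1]$ to $\mathbb H$, with $\|\Psi'\|\le C/w$. Put $X_i=\Psi(\mathcal B_i)-\mathbb E\Psi(\mathcal B_i)$. Then $\mathbb E\|X_i\|^2\le Cw^{-2}$, and the second part of (3) holds with $\lambda_{ij}=Cw^{-2}|\operatorname{Cov}(\mathcal B_i,\mathcal B_j)|$ for $i\ne j$.

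For the first part, let $i\ne j$ and $\gamma(y,y')=\operatorname{Cov}(\mathbf 1_{\mathcal B_i>y},\mathbf 1_{\mathcal B_j>y'})$. Quasi-association gives

$$\Big|\iint u(y)v(y')\gamma(y,y')\,dy\,dy'\Big|\le\|u\|_\infty\|v\|_\infty\,|\operatorname{Cov}(\mathcal B_i,\mathcal B_j)|$$

for bounded real $u,v$. By Grothendieck's inequality [24], the same bound holds, up to an absolute factor, for continuous Hilbert-valued $u,v$ with $\langle u(y),v(y')\rangle$ in place of the product. For $u=v=\Psi'$ the integral equals $\mathbb E\langle X_i,X_j\rangle$. Thus (Q) holds, and we may take $\chi_i=Cw^{-2}$.

Keep the $k(h)$ sites with $d(a,\mathcal A_i)\le h$, and give them the locations $U_i=(i,d(a,\mathcal A_i))\in E=\mathbb R^{N+1}$. Cutting each axis at quantiles of $\mu$ shows that the boxes of $E$ satisfy $\mathcal N_\mu(v)\le(C\mu(E)/v)^{2N+2}$ for $v\le\mu(E)$. Only finitely many traces of boxes occur, and Corollary 1 gives

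$$\mathbb E\sup_{A\text{ box}}\Big\|\sum_i\mathbf 1_A(U_i)X_i\Big\|^2\le Cw^{-2}k(h).$$

Since $K$ is monotone, the weights $\mathbf 1_D(i)K(d(a,\mathcal A_i)/h_K)$ are averages of indicators of such boxes. The denominator of (2) is at least $c\,k(h_K,D)$, and (a) follows.

*(b)* The upper bound is (a) with $h=h_K$ and the stated bandwidths.

For the lower bound, put $\varepsilon=\varepsilon_*/2$, $h=\varepsilon^{1/m_1}$ and $w=\varepsilon^{1/m_2}$. Then $w\le1/8$ and $k(h)\varepsilon^2w^2<1$. Let $\beta(x)=(1-d(a,x)/h)_+$. For $|\theta|\le1$, define the law

$$P_\theta^x=\varepsilon(1-\theta\beta(x))\operatorname{Unif}[0,w]+\varepsilon(1+\theta\beta(x))\operatorname{Unif}[w,2w]+(1-2\varepsilon)\operatorname{Unif}[\tfrac12,1].$$

An interval of length $t$ has mass at most $2\varepsilon\min(1,t/w)+\min(1,2t)\le4t^{m_2}$. Changing $x$ to $x'$ changes the distribution function by at most $\varepsilon\min(1,d(x,x')/h)\le d(x,x')^{m_1}$. Thus (H5) holds.

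Under $\mathbb P_\pm$, draw one sign $\theta\in\{-1,1\}$ with mean $\pm1/2$. Given $\theta$, draw the responses independently from $P_\theta^{\mathcal A_i}$. Their marginal laws are $P_{\pm1/2}^{\mathcal A_i}$. By the quantile representation, the responses are increasing functions of independent variables. They are therefore associated, and hence quasi-associated [4]. Moreover,

$$0\le\operatorname{Cov}(\mathcal B_i,\mathcal B_j)\le\beta(\mathcal A_i)\beta(\mathcal A_j)\,\varepsilon^2w^2\qquad(i\ne j),$$

so (H4) holds.

The two models differ only in the law of $\theta$, so their total variation distance is at most $1/2$. Their values of $F^a(w)$ differ by $\varepsilon$. Under one of them, any estimator has error at least $\varepsilon/2$ with probability at least $1/4$. Its risk is thus at least $\varepsilon/8=\varepsilon_*/16$. $\square$
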